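# Long-Term Truthful Communication for Federated Bandits: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized federated bandit learning, a server pays self-interested clients for their data. The existing truthful protocol controls incentives and social cost one communication round at a time, and its authors asked whether a client can profit by planning ahead. We design a protocol, Horizon-FedBan, that is exactly truthful over the whole horizon for linear bandits with Gaussian noise and private, time-varying costs. Its regret is $O(d\sqrt T\log T)$. When each client's cost fluctuates by a bounded factor, its total social cost is within a polylogarithmic factor of the best clairvoyant schedule. That schedule must keep a $\beta$ fraction of the available information in every direction, while our protocol keeps a $\beta^2$ fraction. We prove that $\beta^2$ is the exact threshold: every long-term truthful mechanism that keeps a larger fraction loses a factor $\Omega(d)$ in the worst case.

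## 1 Introduction

Federated bandit algorithms let $N$ clients learn a common reward model through occasional exchanges with a server (Wang et al., 2020). Wei et al. (2023) made participation costly and had the server pay for it. Wei et al. (2024) made the costs private and proposed Truth-FedBan, which runs a critical-value auction in every communication round. They left open whether a client can gain by coordinating its reports across rounds.

Round-by-round auctions do permit such gains. Let $d=1$, and suppose that the server must hold half of all data. In each round it buys the cheapest sufficient set and pays critical values. Two clients with costs 1 and 2 each collect one sample before round one, and the first collects another before round two. If truthful, the first client is paid 2 twice. If it deliberately loses round one, it is the only possible seller in round two and can name its price.

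Two dependencies cause the difficulty. A purchase changes what remains to be bought. It also changes the shared model, and hence the arms and data of every later round. Buying everything removes both dependencies, but gives up on social cost.

We determine when long-term truthfulness is compatible with low social cost. Call the server *$\beta$-fresh* if, after every round, its covariance matrix dominates $\beta$ times that of all collected data. Our benchmark is the cheapest $\beta$-fresh schedule in hindsight, and the mechanism must be $\alpha$-fresh. Let $P=O(d\log T)$ bound the number of rounds, and let costs lie in $[1,H]$. For fixed $0<\alpha<\beta<1$ and bounded cost fluctuations, we prove the following.

- **If $\alpha\le\beta^2$,** a long-term truthful mechanism attains competitive ratio $O(\log P\log(NP))$, however large $H$ is (Theorems 6–8).
- **If $\alpha>\beta^2$,** every such mechanism has worst-case ratio $\Omega(d)$, even with randomization (Theorem 9). In terms of $H$, the lower bound is $\Omega(\log H/\log\log H)$, and $O(\log P\log H)$ is attainable.
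- **Repeated reporting causes the threshold.** With one binding report per client, ratio $O(\log P)$ is attainable for every $\alpha<\beta$ (Proposition 10).

| Method | Regret | Communication | Truthfulness | Social cost benchmark |
|---|---|---|---|---|
| Inc-FedUCB (Wei et al., 2023) | $O(d\sqrt T\log T)$ | $O(N^2d^3\log T)$ | none | none |
| Truth-FedBan (Wei et al., 2024) | $O(d\sqrt T\log T)$ | $O(N^2d^3\log T)$ | one round | one round |
| Horizon-FedBan | $O(d\sqrt T\log T)$ | $O(Nd^3\log T)$ | whole horizon | whole horizon |

*Table 1: Comparison with the closest protocols. They allow sub-Gaussian noise, whereas we assume Gaussian noise.*

## 2 Related Work

### 2.1 Federated Bandit Learning

Protocols for cooperative clients trade regret against communication (Wang et al., 2020; He et al., 2022). Our trigger combines the rare updates of Abbasi-Yadkori et al. (2011) with distributed counting (Cormode et al., 2008), and we do not claim it as a contribution. Pavamana and Singh (2026) price information in federated bandits, but sharing is compulsory in their model. We know of no earlier protocol in this area that is both truthful over the horizon and competitive with the clairvoyant schedule.

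### 2.2 Mechanism Design

We use the standard links between truthfulness, monotonicity and convex utility (Myerson, 1981; Rochet, 1987; Archer and Tardos, 2001), together with bid-independent pricing (Goldberg et al., 2006). Babaioff et al. (2009) and Devanur and Kakade (2009) showed that truthfulness restricts how bids may influence exploration. Our lower bound is closest in spirit to Devanur et al. (2018), who rule out any finite welfare approximation for deterministic truthful multi-parameter auctions with online supply.

Comparing $\alpha$ with $\beta$ is a form of resource augmentation (Sleator and Tarjan, 1985). Elad et al. (2016) studied online semidefinite covering without incentives. Our search routine uses the binary blocks of Bentley and Saxe (1980). Its stability proof adapts the monotonicity argument for successive projections (Moreau, 1977).

### 2.3 Mechanism Design in Federated Learning

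Cummings et al. (2015) buy data once, subject to a variance constraint. Chen et al. (2023) add Gaussian noise to penalize free riders. We add noise to erase the effect of purchases on learning. A single such step is classical: it is the comparison of linear normal experiments (Hansen and Torgersen, 1974), or Gaussian data thinning (Neufeld et al., 2024). We apply it repeatedly and save the unused information.

## 3 Preliminary: Incentivized Federated Bandits

At time $t\in[T]$, client $i_t\in[N]$ chooses $\mathbf x_t$ from a compact subset $\mathcal A_t$ of the unit ball in $\mathbb R^d$. It observes $y_t=\mathbf x_t^\top\theta_\star+\eta_t$. Here $\|\theta_\star\|\le1$, and the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables with known $\sigma$.

The *learning history* consists of the active clients, arm sets, chosen arms, round times and server broadcasts. The environment may choose $(i_t,\mathcal A_t)$ as any function of the preceding learning history.

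**Regret and Communication Cost.** The regret is $R_T=\sum_t\max_{\mathbf x\in\mathcal A_t}(\mathbf x-\mathbf x_t)^\top\theta_\star$. The communication cost is the number of scalars sent.

**Incentivized Communication.** In round $k$, client $i$ discloses the sum $\Delta_{i,k}$ of $\mathbf x_t\mathbf x_t^\top$ over its pulls since the previous round. As in Wei et al. (2023, 2024), this disclosure is free, and only costs can be misreported. The client has a private cost $D_{i,k}\in[1,H]$ and reports $\widehat D_{i,k}\in[1,H]$. If it *participates*, it incurs $D_{i,k}$ and uploads the sum of $\mathbf x_ty_t$ over all its pulls not yet uploaded.

Costs may be arbitrary functions of the learning history so far. They do not otherwise depend on past participation. A *strategy* may use the learning history, the client's costs, past prices and participation, and private randomness. We assume that it does not use raw rewards.

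**Definition 1 (Long-Term Truthfulness).** A mechanism is long-term truthful if always reporting $D_{i,k}$ maximizes client $i$'s expected total payment minus total cost among all strategies. This must hold for every client, environment and cost process, and for all reports of the others that are functions of the learning history.

A *schedule* gives each client $i$ a set $B_i$ of participation rounds. Let $W_k=\sum_i\sum_{l\le k}\Delta_{i,l}$, and let $V_k$ be the part of this sum whose rewards have been uploaded by the end of round $k$.

**Definition 2 (Freshness and Social Cost).** A schedule is $\beta$-fresh if $V_k\succeq\beta W_k$ for every $k$. Its social cost is $\mathrm{SC}=\sum_i\sum_{k\in B_i}D_{i,k}$. We write $\mathrm{OPT}_\beta$ for the least social cost of a $\beta$-fresh schedule on the realized increments and costs.

Wei et al. require $\det V_k/\det W_k\ge\beta$. This implies $\beta$-freshness, because the eigenvalues of $W_k^{-1/2}V_kW_k^{-1/2}$ lie in $[0,1]$. Thus $\mathrm{OPT}_\beta$ is at most the cost of any schedule meeting their constraint on the same data and rounds.

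Costs are *$\kappa$-stable* if $D_{i,k}\le\kappa D_{i,l}$ for all $i,k,l$. This places no restriction on differences between clients. Our mechanism takes $\kappa\ge1$ as a parameter, and only its social cost guarantee needs stability.

Throughout, $P=\lceil d\log_2(1+T/d)\rceil$ and $L=\lfloor\log_2P\rfloor+1$.

## 4 Methodology

### 4.1 Structure of Long-Term Truthful Mechanisms

Long-term truthfulness forces participation in each round to be monotone in the current report, even across different histories of reports.

**Lemma 1 (Separability).** *Fix a deterministic sequence of increments with $K$ rounds, and fix the other clients' reports. In a long-term truthful mechanism, possibly randomized, let $\pi_k(D)$ be the probability that client $i$ participates in round $k$ when it reports $D\in[1,H]^K$. If $D_k<D'_k$, then $\pi_k(D)\ge\pi_k(D')$.*

**Proof.** Let $U(D)$ be the expected utility of a truthful client with costs $D$. Truthfulness gives
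$$U(D')\ge U(D)-\langle\pi(D),D'-D\rangle .$$
So $U$ is convex, and its increments along coordinate $l$ are integrals of $-\pi_l$. Since $\pi_l$ cannot depend on later reports, all mixed second differences in coordinates $l<k$ vanish. Hence $U(D)=\sum_kU_k(D_k)$. Now $-\pi_k(D)$ is a subgradient of $U_k$ at $D_k$, and subgradients are monotone. ∎

We therefore offer each client prices computed without any of its own reports. We must also prevent reports from affecting prices through future data. Algorithm 1 does so by broadcasting exactly an $\alpha$ fraction of the information and keeping the surplus in a private reserve $(R,r)$.

> **Algorithm 1: Communication protocol with freshness $\alpha$**
>
> Initialize $G=I$, $g=0$, $R=0$, $r=0$. Let $\varrho=1+\sigma\sqrt{d\ln(1+T/d)+2\ln(1/\delta)}$.
>
> 1. The active client plays an arm maximizing $\mathbf x^\top G^{-1}g+\varrho\|\mathbf x\|_{G^{-1}}$, with a fixed tie-breaking rule.
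> 2. Client $i$ keeps the sum $e_i$ of $\alpha\|\mathbf x_t\|_{G^{-1}}^2$ over its pulls since the last round. It sends $\lfloor Ne_i\rfloor$ whenever this number increases. A round opens when $\sum_i\lfloor Ne_i\rfloor\ge N$.
> 3. In round $k$, an $\alpha$-fresh mechanism selects the participants. The server adds their uploaded vectors to $r$ and the corresponding covariance matrices to $R$.
> 4. With $A=\alpha\sum_i\Delta_{i,k}$ and $\dagger$ denoting the pseudoinverse, the server draws
> $$g_k=AR^\dagger r+\zeta,\qquad \zeta\sim\mathcal N\big(0,\sigma^2(A-AR^\dagger A)\big).$$
> It subtracts $(A,g_k)$ from $(R,r)$, adds $(A,g_k)$ to $(G,g)$, and broadcasts $(G,g)$.

**Proposition 2 (Decoupling).** *Algorithm 1 has at most $P$ rounds. If the mechanism is $\alpha$-fresh for all reports, then Step 4 is well defined, and the law of the learning history is the same under all strategy profiles.*

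The proof is in Appendix A.

### 4.2 Horizon-FedBan: A Long-Term Truthful Mechanism

Fix $\beta\in(0,1)$. Horizon-FedBan is Algorithm 1 with $\alpha=\beta^2$ and the prices of Algorithm 3 below. These prices have two ingredients.

**Projection search.** Let $2^{\nu(m)}$ be the largest power of two dividing $m$. Block $m$ consists of the rounds in $(m-2^{\nu(m)},m]$, and $A_{i,m}$ is the sum of $\Delta_{i,l}$ over this block. By the binary expansion of $k$, the blocks indexed by
$$\mathcal M(k)=\{m\ge1:\ m\le k<m+2^{\nu(m)}\}$$
partition $\{1,\dots,k\}$.

For $\phi\in\mathbb R^{N\times P}$ with rows $\phi_i$, and positive weights $c$, write $\|\phi\|_c^2=\sum_ic_i\|\phi_i\|^2$. Define the nonempty compact convex sets
$$\mathcal K_k=\Big\{\phi\in[0,1]^{N\times P}:\ \sum_i\sum_{m\in\mathcal M(k)}\phi_{i,m}A_{i,m}\succeq\beta W_k\Big\}.$$

> **Algorithm 2: Search$(c)$, with $\epsilon=\beta-\alpha$**
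>
> Start from $\phi^0=0$. In round $k$, set $\phi^k=\arg\min_{\phi\in\mathcal K_k}\|\phi-\phi^{k-1}\|_c$. *Request* client $i$ if $\phi^{k-1}_{i,m}<\epsilon\le\phi^k_{i,m}$ for some $m$.

Search is a simulation, and it does not observe actual participation.

**Proposition 3 (Stability).** *Let $\phi$ be the final iterate of Search$(c)$.*

*(a) If every request up to round $k$ is answered by a participation in the same or a later round, no later than $k$, then $V_k\succeq\alpha W_k$.*

*(b) Every $\beta$-fresh schedule satisfies $\|\phi\|_c^2\le4L\sum_ic_i|B_i|$.*

*(c) For every $z>0$, the number $n_i(z)$ of rounds in which Search$(z,c_{-i})$ requests $i$ satisfies*
$$n_i(z)\le16\,\epsilon^{-2}\max\{1,c_i/z\}^2\,\|\phi_i\|^2 .$$

The proof is in Appendix B.

A first attempt would offer price $z$ whenever Search$(z,c_{-i})$ requests $i$, for each power of two $z$. A cheap client would accept offers from about $\log H$ simulations, possibly all in different rounds. The second ingredient merges these offers.

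**Reference prices.** Fix $i$ and $c_{-i}$. For $0\le a\le k$ and $w\in[0,\infty)$, put
$$X_w(a,k)=\sum_{a<l\le k}\Delta_{i,l}+\sum_{j\ne i:\,c_j>w}\ \sum_{l\le k}\Delta_{j,l}.$$
This bounds the missing data when $i$ has uploaded through round $a$ and all other clients of weight at most $w$ are up to date. With $\min\emptyset=\infty$, define
$$h(a,k)=\min\{w:X_w(a,k)\preceq(1-\beta)W_k\},$$
$$u(a,k)=\min\{w:X_w(a,k)\preceq(1-\beta^2)W_k\}.$$
Both functions are nonincreasing in $a$, and $u\le h$. The next inequality is the source of the threshold $\beta^2$.

**Lemma 4 (Splitting).** *For $a\le s\le k$, we have $u(a,k)\le\max\{h(a,s),h(s,k)\}$.*

**Proof.** Suppose the maximum $w$ is finite, and write $X_w(a,k)=X_w(a,s)+Y$. The matrix $Y$ contains only increments from $(s,k]$. Therefore
$$Y\preceq X_w(s,k)\preceq(1-\beta)W_k\qquad\text{and}\qquad Y\preceq W_k-W_s .$$
Average these bounds with weights $\beta$ and $1-\beta$. This gives
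$$X_w(a,k)\preceq(1-\beta)W_s+\beta(1-\beta)W_k+(1-\beta)(W_k-W_s)=(1-\beta^2)W_k.\qquad∎$$

Define $q_1,q_2,\ldots\in[0,\infty]$ online as follows. In round $k$, call $a\in\{0,\dots,k-1\}$ *violated* if $u(a,k)>\max_{a<s<k}q_s$, where an empty maximum is zero. If no index is violated, set $q_k=0$. Otherwise let $a_k$ be the smallest violated index and set $q_k=h(a_k,k)$.

**Lemma 5 (Reference Prices).**

*(a) For all $a<k$, we have $\max_{a<s\le k}q_s\ge u(a,k)$.*

*(b) Let $w\in[0,\infty)$. If a set $B$ meets every nonempty interval $(a,k]$ with $h(a,k)>w$, then $q_k>w$ in at most $3|B|$ rounds.*

The proof is in Appendix C.

**The mechanism.** The *levels* are $1,2,4,\dots,2^{\lceil\log_2(\kappa H)\rceil}$. Client $j$'s *ceiling* $c_j$ is the smallest level that is at least $\kappa\widehat D_{j,1}$. A client has *breached* once any of its reports, including the current one, exceeds its ceiling. Set $\Lambda=8LNP/\epsilon^2$.

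> **Algorithm 3: Price for client $i$ in round $k$**
>
> If another client has breached, set $p_{i,k}=\infty$. Otherwise let $p_{i,k}$ be the largest of the following numbers, where $q$ and $u$ are those of client $i$.
>
> 1. The *reference price* $q_k/\Lambda$.
> 2. Every *cheap* level $z$. A level is cheap if Search$(z,c_{-i})$ has, by round $k$, requested a client $j\ne i$ with $c_j\ge\Lambda z$.
> 3. Every *due* level $z$. Let $\lambda$ be the last round before $k$ with $p_{i,\lambda}\ge z$, or $0$ if there is none. The level is due if Search$(z,c_{-i})$ requested $i$ in $(\lambda,k]$ and $u(\lambda,k)>z/\Lambda$.
>
> The client participates exactly when $\widehat D_{i,k}\le p_{i,k}$, and is then paid $\min\{p_{i,k},H\}$.

The server solves $O(NP\log(2\kappa H))$ convex programs of polynomial size and performs polynomially many semidefiniteness tests. We treat these computations as exact.

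**Theorem 6 (Truthfulness).** *Horizon-FedBan is (a) $\beta^2$-fresh for all reports, (b) long-term truthful, and (c) individually rational in every round.*

**Proof.** (a) Fix a round $k$. If at least two clients have breached, everyone participates.

Suppose that only $i$ has breached. All other clients participate in round $k$. Let $\lambda\le k$ be $i$'s last participation, or $0$ if there is none. If $\lambda=k$, nothing is missing. Otherwise $q_s<\infty$ throughout $(\lambda,k]$, so Lemma 5(a) gives $u(\lambda,k)<\infty$. Thus $i$'s missing data are at most $(1-\beta^2)W_k$.

Suppose that nobody has breached. Each client has then accepted every price at least its ceiling. If all requests of Search$(c)$ have been answered, Proposition 3(a) applies.

Otherwise some client $i$ has an unanswered request. Let $\lambda$ be as in Algorithm 3 for $z=c_i$. The request lies in $(\lambda,k]$, and $p_{i,k}<c_i$. Level $c_i$ is therefore not due, which means $u(\lambda,k)\le c_i/\Lambda$. For every $j\ne i$ with $c_j\le c_i/\Lambda$, the same request makes level $c_j$ cheap for $j$. All such clients participate in round $k$. Hence
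$$W_k-V_k\preceq X_{c_i/\Lambda}(\lambda,k)\preceq(1-\beta^2)W_k .$$

(b) The prices of client $i$ depend only on the increments and on the others' reports. Under any strategy, its total utility is at most
$$\sum_k\big(\min\{p_{i,k},H\}-D_{i,k}\big)_+,$$
with equality under truthful reporting. This expression is a function of the learning history. By (a) and Proposition 2, its expectation does not depend on $i$'s strategy.

(c) A truthful client participates only when its payment covers its cost. ∎

By Proposition 2, truthfulness persists if a client's utility also includes its own regret as an additive term.

### 4.3 Learning Performance of Horizon-FedBan Protocol

**Theorem 7 (Social Cost).** *Suppose costs are $\kappa$-stable and reported truthfully. Let $\epsilon=\beta(1-\beta)$ and $J=2\log_2\Lambda+1$. On every realization,*
$$\mathrm{SC}\le2\kappa^2\Big(4+3J+\frac{64L(J+4\kappa^2)}{\epsilon^2}\Big)\mathrm{OPT}_\beta .$$
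*For fixed $\beta$ and $\kappa$, the ratio is $O(\log P\log(NP))$, independently of $H$.*

**Proof.** Stability gives $c_i/(2\kappa^2)<D_{i,k}\le c_i$, so nobody breaches. Let $(B_i)$ be a $\beta$-fresh schedule minimizing $\Gamma=\sum_ic_i|B_i|$. Then $\Gamma\le2\kappa^2\mathrm{OPT}_\beta$. We begin with two observations.

First, this schedule uses no client with ceiling above $\Gamma$. If $B_i$ misses $(a,k]$, freshness therefore gives $h(a,k)\le\Gamma$. By Lemma 5(b), client $i$ satisfies
$$|\{k:q_k>\Gamma\}|\le3|B_i|.\tag{1}$$

Second, suppose $z$ is cheap for $i$. Proposition 3(b), applied with weights $(z,c_{-i})$, gives $\epsilon^2\Lambda z\le4L(\Gamma+zP)$. By the choice of $\Lambda$, this implies $z\le\Gamma/(NP)$.

A participation costs at most $\min\{p_{i,k},c_i\}$. Assign each participation to the first case that applies.

*Case 1: the price is at most $\Gamma/(NP)$.* These participations cost at most $\Gamma$ in total. This case covers all cheap levels, and all reference prices with $q_k\le\Gamma$.

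*Case 2: the price is the reference price.* By (1), the total cost is at most $3\Gamma$.

*Case 3: the price is a due level $z\ge\Lambda\Gamma$.* By Lemma 5(a), some $s\in(\lambda,k]$ has $q_s>z/\Lambda\ge\Gamma$. We also have $q_s/\Lambda<z$. For $s<k$ this follows from the definition of $\lambda$, and for $s=k$ it holds because Case 2 does not apply.

Thus $z\in(q_s/\Lambda,\Lambda q_s)$, an interval containing at most $J$ levels. The pair $(s,z)$ determines $k$ as the first round from $s$ onward with price at least $z$. By (1), the total cost is at most $3J\Gamma$.

*Case 4: the price is a due level $z\in(\Gamma/(NP),\Lambda\Gamma)$.* There are at most $J$ such levels. A level $z$ is due at most $n_i(z)$ times, because its intervals $(\lambda,k]$ are disjoint and each contains a request.

Apply Proposition 3(c). A level $z\ge c_i$ contributes at most $16\epsilon^{-2}c_i\|\phi_i\|^2$. A level $z<c_i$ contributes at most $c_i/z$ times that amount, and it is accepted only if $c_i/z<2\kappa^2$. These multipliers are distinct powers of two, so they sum to at most $4\kappa^2$. By Proposition 3(b), the total cost is at most
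$$16\epsilon^{-2}(J+4\kappa^2)\|\phi\|_c^2\le64L\epsilon^{-2}(J+4\kappa^2)\Gamma .$$
Adding the four cases proves the theorem. ∎

**Theorem 8 (Regret and Communication Cost).** *Under every strategy profile, Horizon-FedBan sends $O(Nd^3\log T)$ scalars. With probability at least $1-\delta$,*
$$R_T\le\frac{2\varrho}{\beta}\sqrt{3T(P+1)} .$$
*For fixed $\beta,\sigma$ and $\delta=1/T$, this is $O(d\sqrt T\log T)$.*

The proof is in Appendix D. The bound covers clients who misreport costs in order to damage learning. It holds for any constant $\beta$, whereas the regret theorem of Wei et al. (2024) takes $\beta=1-O(1/N)$.

## 5 Sharpness of the Threshold

**Theorem 9 (Lower Bound).** *Let $\beta\in(0,1)$, $\beta^2<\alpha\le1$ and $n\ge1$. Take $N=n+2$, $d=2n+1$, $H=(8n)^{2n+1}$ and $T=3n+(n+1)\lceil1/\alpha\rceil$. Consider any long-term truthful, always $\alpha$-fresh mechanism, possibly randomized, for the rounds of Algorithm 1. If $\mathbb E[\mathrm{SC}]\le\rho\,\mathrm{OPT}_\beta$ on all instances with deterministic increments and constant costs, then $\rho\ge n/4$.*

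**Proof.** Assume $\rho\le n$, and put $M=8n$. There is a *helper* of cost 1, a *hub*, and *leaves* $1,\dots,n$, where leaf $k$ has cost $M^{2k+1}$. Number the rounds $0,\dots,n$. In the first $n$ coordinates, the increments are as follows.

- Before round 0, the helper collects $\beta^2I$ and the hub collects $\beta(1-\beta)I$.
- Before round $k\ge1$, leaf $k$ collects $(1-\beta)\mathbf e_k\mathbf e_k^\top$.

Singleton arm sets generate these increments in $3n$ pulls. Scale these arms by a common factor small enough that they trigger no round, which does not affect freshness. To open each round, let the helper pull an unused coordinate vector, at most $\lceil1/\alpha\rceil$ times. The instance can be stopped after any round by offering only the zero arm.

Using the helper in every round costs at most $M$. It gives a $\beta$-fresh schedule together with one participation of the hub in round 0. It also does so together with every leaf in its own round, because $\beta^2+1-\beta\ge\beta$. However, the helper alone holds only a $\beta^2$ fraction of coordinate $k$ in round $k$. By that round, an $\alpha$-fresh mechanism must have used the hub or leaf $k$.

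Give the hub the constant cost $M^{2k}$, where $1\le k\le n$. If the instance stops after round $k-1$, the leaves give $\mathrm{OPT}_\beta\le2M^{2k-1}$. Hence
$$\Pr[\text{the hub participates before round }k]\le2\rho/M\le1/4 .$$
If the instance stops after round $k$, the hub gives $\mathrm{OPT}_\beta\le2M^{2k}$. Since leaf $k$ costs $M^{2k+1}$,
$$\Pr[\text{the hub has not participated by round }k]\le2\rho/M\le1/4 .$$
The mechanism is online, so both bounds also hold on the full instance. There, a hub reporting $M^{2k}$ participates in round $k$ with probability at least $1/2$.

By Lemma 1, a hub of constant cost $M$ participates in each of the rounds $1,\dots,n$ with probability at least $1/2$. Then $\mathbb E[\mathrm{SC}]\ge nM/2$, while $\mathrm{OPT}_\beta\le2M$. ∎

The construction has $n=\Theta(\log H/\log\log H)$. The next result shows that it needs both a wide cost range and repeated reports.

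**Proposition 10 (Beyond the Threshold).** *Fix $0<\alpha<\beta<1$ and $\kappa$.*

*(a) There is a long-term truthful, individually rational, $\alpha$-fresh mechanism with ratio $O(L\log(2H))$ on $\kappa$-stable costs.*

*(b) Suppose costs are constant, each client makes one binding report before learning, and the server may hold extra rounds after time $T$. There is a truthful, individually rational, $\alpha$-fresh mechanism with ratio at most $128L/(\beta-\alpha)^2$.*

The proof is in Appendix E.

## 6 Conclusion

Federated linear bandits admit exact truthfulness over the whole horizon, together with near-optimal regret and a social cost close to that of a clairvoyant server. A polylogarithmic ratio that is uniform in the cost range is possible exactly when the required freshness is at most $\beta^2$.

Exact decoupling uses Gaussian noise and reports that ignore raw rewards. The social cost bound needs stable costs, since one breach raises every other client's payment to $H$. We bound payments only by $H$ per participation, and we do not address collusion. It remains open whether these restrictions can be removed, and whether a constant ratio is attainable at $\beta^2$.

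## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Archer, Tardos (2001). Truthful mechanisms for one-parameter agents. *FOCS*.
- Babaioff, Sharma, Slivkins (2009). Characterizing truthful multi-armed bandit mechanisms. *EC*.
- Bentley, Saxe (1980). Decomposable searching problems I. *J. Algorithms*.
- Chen, Zhu, Kandasamy (2023). Mechanism design for collaborative normal mean estimation. arXiv:2306.06351.
- Cormode, Muthukrishnan, Yi (2008). Algorithms for distributed functional monitoring. *SODA*.
- Cummings, Ligett, Roth, Wu, Ziani (2015). Accuracy for sale: Aggregating data with a variance constraint. *ITCS*.
- Devanur, Kakade (2009). The price of truthfulness for pay-per-click auctions. *EC*.
- Devanur, Sivan, Syrgkanis (2018). Truthful multi-parameter auctions with online supply: An impossible combination. *SODA*; arXiv:1511.03699.
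- Elad, Kale, Naor (2016). Online semidefinite programming. *ICALP*.
- Goldberg, Hartline, Karlin, Saks, Wright (2006). Competitive auctions. *Games Econ. Behav.*
- Hansen, Torgersen (1974). Comparison of linear normal experiments. *Ann. Statist.*
- He, Wang, Min, Gu (2022). A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. *NeurIPS*.
- Moreau (1977). Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations*.
- Myerson (1981). Optimal auction design. *Math. Oper. Res.*
- Neufeld, Dharamshi, Gao, Witten (2024). Data thinning for convolution-closed distributions. *JMLR*.
- Pavamana, Singh (2026). Pay to learn, share to earn: Incentivized federated multi-player bandits. arXiv:2610.06062.
- Rochet (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.*
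- Sleator, Tarjan (1985). Amortized efficiency of list update and paging rules. *CACM*.
- Wang, Hu, Chen, Wang (2020). Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*.
- Wei, Li, Xu, Wang (2023). Incentivized communication for federated bandits. arXiv:2309.11702.
- Wei, Li, Ren, Xu, Wang (2024). Incentivized truthful communication for federated bandits. *ICLR*; arXiv:2402.04485.

## Appendix A: Proof of Decoupling (Proposition 2)

After round $k$, the broadcast matrix is $G_k=I+\alpha W_k$. When a round opens, $\sum_ie_i\ge1$. Since $\det(I+Z)\ge1+\operatorname{tr}Z$ for $Z\succeq0$, we get $\det G_k\ge2\det G_{k-1}$. The trace bound gives $\det G_k\le(1+T/d)^d$. Hence there are at most $P$ rounds.

Say that a random vector has *type $Q$* if its law is $\mathcal N(Q\theta_\star,\sigma^2Q)$. Let $b_i$ be client $i$'s pending reward vector, and let $Q_i$ be the covariance matrix of its pending pulls. Let $\mathcal F$ contain the learning history, reports, prices and participation so far, together with the strategies' randomness. We maintain the following invariant.

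> Given $\mathcal F$, the vectors $r,b_1,\dots,b_N$ are independent and have types $R,Q_1,\dots,Q_N$.

Arms, round times and reports are determined by $\mathcal F$. A pull adds an independent vector of type $\mathbf x_t\mathbf x_t^\top$ to $b_{i_t}$. A participation moves $b_i$ into $r$. Both operations preserve the invariant.

Just before Step 4, freshness gives $R=V_k-\alpha W_{k-1}\succeq A$. Consequently $AR^\dagger R=A$ and $AR^\dagger A\preceq A$, so $\zeta$ is well defined. Given $\mathcal F$, the pair $(g_k,r)$ is jointly Gaussian, with
$$\mathbb E\,g_k=A\theta_\star,\qquad \operatorname{Cov}(g_k)=\operatorname{Cov}(g_k,r)=\sigma^2A .$$
Thus $g_k$ and $r-g_k$ are independent and have types $A$ and $R-A$. They are also independent of the pending vectors. Adding $g_k$ to $\mathcal F$ therefore preserves the invariant.

In particular, given the preceding learning history, $g_k$ has type $\alpha\sum_i\Delta_{i,k}$ under every strategy profile. All other entries of that history are fixed functions of earlier entries. Its law is therefore the same under all profiles. ∎

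## Appendix B: Proof of Stability (Proposition 3)

The coordinatewise maximum of $\phi^k$ and $\phi^{k-1}$ lies in $\mathcal K_k$ and is no farther from $\phi^{k-1}$ than $\phi^k$ is. By uniqueness of the projection, $\phi^k\ge\phi^{k-1}$. Likewise, only coordinates with $m\in\mathcal M(k)$ change in round $k$.

(a) A block is complete when its coordinate crosses $\epsilon$, so any participation from then on delivers it. Since $\mathbf 1[v\ge\epsilon]\ge v-\epsilon$ on $[0,1]$,
$$V_k\succeq\sum_i\sum_{m\in\mathcal M(k)}(\phi^k_{i,m}-\epsilon)A_{i,m}\succeq(\beta-\epsilon)W_k .$$

(b) Set $\phi^\star_{i,m}=1$ if some $\tau\in B_i$ has $|\tau-m|<2^{\nu(m)}$, and set it to zero otherwise. For each $\tau$ and each value of $\nu(m)$, at most one $m$ qualifies. Hence $\|\phi^\star\|_c^2\le L\sum_ic_i|B_i|$.

Suppose the schedule has delivered $\Delta_{i,l}$ by round $k$, and let $m\in\mathcal M(k)$ be the block containing $l$. Some $\tau\in B_i$ satisfies
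$$m-2^{\nu(m)}<l\le\tau\le k<m+2^{\nu(m)},$$
so $\phi^\star_{i,m}=1$. Thus $\phi^\star\in\mathcal K_k$ for every $k$. Projection onto $\mathcal K_k$ does not increase the distance to $\phi^\star$. Therefore $\|\phi-\phi^\star\|_c\le\|\phi^\star\|_c$, and $\|\phi\|_c\le2\|\phi^\star\|_c$.

(c) Let $\psi^k$ be the iterates for $c'=(z,c_{-i})$, with final iterate $\psi$. Write $\partial v^k=v^k-v^{k-1}$. The optimality conditions of the two projections give
$$\langle\partial\phi^k,\phi^k-\psi^k\rangle_c\le0\le\langle\partial\psi^k,\phi^k-\psi^k\rangle_{c'} .$$
Subtract these inequalities and sum over $k$. Every sequence starting at zero and ending at $v$ satisfies $\sum_k\langle\partial v^k,v^k\rangle\ge\|v\|^2/2$. Applied to $\phi_j-\psi_j$, this shows that each row $j\ne i$ contributes a nonnegative amount. Dropping those rows leaves
$$c_i\sum_k\langle\partial\phi_i^k,\phi_i^k\rangle+z\sum_k\langle\partial\psi_i^k,\psi_i^k\rangle\le c_i\sum_k\langle\partial\phi_i^k,\psi_i^k\rangle+z\sum_k\langle\partial\psi_i^k,\phi_i^k\rangle .$$
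The left side is at least $z\|\psi_i\|^2/2$. Both sequences increase coordinatewise, so the right side is at most $(c_i+z)\langle\phi_i,\psi_i\rangle$. By Cauchy–Schwarz,
$$\|\psi_i\|\le2(1+c_i/z)\|\phi_i\| .$$
Each request uses a new coordinate of size at least $\epsilon$. Hence $n_i(z)\le\|\psi_i\|^2/\epsilon^2$, which proves the claim. ∎

## Appendix C: Proof of Lemma 5

(a) If $a$ is not violated in round $k$, the claim holds by definition. Otherwise $a_k\le a$, and $q_k=h(a_k,k)\ge h(a,k)\ge u(a,k)$.

(b) Call a round *high* if $q_k>w$. Call a high round $k$ *marked* if $B$ meets $(s,k]$, where $s$ is the previous high round, or $0$ if there is none. At most $|B|$ rounds are marked. For every high round $k$, the set $B$ meets $(a_k,k]$. In particular, the first high round is marked. We use three facts.

*Fact 1. If $a_k>0$, then $q_{a_k}\ge u(a_k,k)$.*

We have $u(a_k-1,k)\ge u(a_k,k)>\max_{a_k<s<k}q_s$. Since $a_k-1$ is not violated, it follows that $q_{a_k}\ge u(a_k-1,k)$.

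*Fact 2. Say that $s$ is buried at $k$ if $a_k<s<k$. Then $s\ne a_{k'}$ for all $k'\ge k$.*

This is clear for $k'=k$. If $s=a_{k'}$ with $k'>k$, then Fact 1 and the definition of violation give the contradiction
$$q_s\ge u(s,k')>q_k\ge u(a_k,k)>q_s .$$

*Fact 3. If $k$ is high and unmarked, and $s$ is the previous high round, then $a_k<a_s$.*

The set $B$ meets $(a_k,k]$ but not $(s,k]$. Hence $a_k<s$ and $h(s,k)\le w<q_s$. If $a_s\le a_k$, then also $h(a_k,s)\le h(a_s,s)=q_s$. Lemma 4 would give $u(a_k,k)\le q_s$, although $a_k$ is violated.

Now divide the high rounds into *streaks*. Each streak consists of a marked round and the unmarked high rounds that follow it. There are at most $|B|$ streaks, so at most $2|B|$ rounds are first or last in a streak. It remains to count the interior rounds.

Let $k$ be interior, with predecessor $s$ and successor $k^+$. Fact 3 gives
$$0\le a_{k^+}<a_k<a_s<s<k .$$
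By Fact 1, $q_{a_k}\ge u(a_k,k)>q_s>w$, so $a_k$ is high. It must be last in its streak. Otherwise Fact 3 would bury it at the next high round, which is no later than $k$, contradicting Fact 2.

Finally, $a_k$ is buried at $k^+$. By Fact 2, no later high round has the same left endpoint. Thus $k\mapsto a_k$ injects the interior rounds into the last rounds of streaks, and there are at most $|B|$ interior rounds. ∎

## Appendix D: Communication Cost and Regret Analysis

Each counter message increases $\sum_i\lfloor Ne_i\rfloor$, so at most $N$ are sent between consecutive rounds. A round transfers $O(Nd^2)$ scalars. The total is $O(Nd^2P)$.

For the regret, we use Theorem 2 of Abbasi-Yadkori et al. (2011). Suppose features are chosen adaptively, the noise is conditionally $\sigma$-sub-Gaussian, and $\|\theta_\star\|\le1$. With probability at least $1-\delta$, at all times, the ridge estimator $\hat\theta$ with regularizer $I$ and regularized Gram matrix $G$ satisfies
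$$\|\hat\theta-\theta_\star\|_G\le1+\sigma\sqrt{\ln\det G+2\ln(1/\delta)} .$$

By Appendix A, the learning history has the same law as if
$$g_k=\sum_t\sqrt\alpha\,\mathbf x_t\big(\sqrt\alpha\,\mathbf x_t^\top\theta_\star+\eta_t'\big),$$
where the sum runs over the pulls since the previous round and the $\eta'_t$ are independent $\mathcal N(0,\sigma^2)$ variables. In that process, $G^{-1}g$ is the ridge estimator for the features $\sqrt\alpha\,\mathbf x_t$. So, with probability at least $1-\delta$, every broadcast satisfies $\|G^{-1}g-\theta_\star\|_G\le\varrho$. On this event, optimism bounds the regret at time $t$ by $2\varrho\|\mathbf x_t\|_{G^{-1}}$.

Before any pull, $\sum_i\lfloor Ne_i\rfloor<N$, so $\sum_ie_i<2$. A pull adds at most 1. Summing over at most $P+1$ periods gives $\sum_t\alpha\|\mathbf x_t\|^2_{G^{-1}}\le3(P+1)$. By Cauchy–Schwarz,
$$R_T\le2\varrho\sqrt{3T(P+1)/\alpha}.$$
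Setting $\alpha=\beta^2$ proves Theorem 8. ∎

## Appendix E: Proof of Proposition 10

Both mechanisms use Algorithm 1, and Search with $\epsilon=\beta-\alpha$.

(a) Keep the ceilings, participation rule and payment rule of Algorithm 3. Call round $k$ *forced* for $i$ if the sum of its increments since its last forced round (or since the start) is not dominated by $(1-\beta)W_k$. Offer $\infty$ in forced rounds, and whenever another client has breached. Otherwise offer the largest level $z$ for which Search$(z,c_{-i})$ requests $i$ in this round, or zero if there is none.

With no breach, all requests of Search$(c)$ are answered. With one breaching client, only its data can be missing, and they are at most $(1-\beta)W_k$. With two, nothing is missing. The mechanism is therefore $\alpha$-fresh. Truthfulness and individual rationality follow as in Theorem 6.

Use the notation of Theorem 7. The set $B_i$ meets each interval that ends at a forced round and starts after the preceding one. Forced rounds thus cost at most $\Gamma$ in total. The remaining cost is bounded as in Case 4, with at most $\log_2(\kappa H)+2$ levels in place of $J$.

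(b) Define levels and ceilings from the initial reports with $\kappa=1$, and answer every request of Search$(c)$ immediately. For a report $v$, let $\bar n_i(v)$ be the maximum of $n_i(z)$ over levels $z\ge v$. After time $T$, hold extra rounds until client $i$ has participated exactly $\bar n_i(v)$ times. Pay it
$$v\,\bar n_i(v)+\int_v^H\bar n_i(s)\,ds .$$
On every learning history, $\bar n_i$ is nonincreasing. A client of cost $D_i$ therefore maximizes its utility at $v=D_i$, where its utility is nonnegative. By Proposition 2, its report does not change the law of the history, so the mechanism is truthful.

Counting the extra rounds, Proposition 3 bounds the social cost by
$$\sum_ic_i\bar n_i(D_i)\le16\epsilon^{-2}\|\phi\|_c^2\le64L\epsilon^{-2}\Gamma\le128L\epsilon^{-2}\,\mathrm{OPT}_\beta .\qquad∎$$
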